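# Coda: A Higher-order Type System for Differential Privacy That Is Complete, Relative to Sensitivities, for Branch-free Gaussian Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Type systems such as Duet certify differential privacy from the sensitivities of a program's deterministic parts. Their main theorems go in one direction. A well-typed program is private, but the certified cost can be far above the cost that those sensitivities imply.

We give a higher-order type system, Coda, for which a converse holds. Coda is sound when all inputs change at once, by arbitrary distances. Now consider a simply typed program with no conditionals or opaque mechanisms, whose operations return real vectors and whose noise is Gaussian. We prove that it can be typed at $(\epsilon,\delta)$, for $\delta<1$, if and only if it is $(\epsilon,\delta)$-private for every implementation of its deterministic operations with the declared sensitivities. Here different calls may be implemented differently.

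The optimal cost is the value of a convex program. For Duet-style sensitivities and rational parameters, it is computable in time polynomial in the size of the unfolded program. On the same class of programs, the rules are exact for pure privacy with Laplace noise, and within a factor 4 of optimal in Rényi divergence when the two noises are mixed.

## 1 Introduction

A type system for differential privacy knows little about the functions in a program. It records how far each output can move when the inputs move, and it records where noise is added. How much privacy follows from this information?

Duet, by Near et al. [1], gives a lower bound on the answer. By its main theorem, a well-typed program is $(\epsilon_i,\delta_i)$-differentially private when its $i$th input moves by at most 1 and the other inputs stay fixed. Its successor Jazz [3] supports general distances and more higher-order programs. Neither theorem has a converse. In particular, both systems treat each noisy value as public once it is drawn, even if the program never reveals it.

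We answer the question exactly for branch-free Gaussian programs over real vectors. This class includes the programs of Duet's core language that take data as input and compute with and return reals.

In our system, Coda, a noisy value may keep part of its distance between two runs, so that later noise can absorb the rest. This device is known from privacy amplification by iteration and from randomness alignment. Our main result is that it is *complete* on this class, for every pattern of data flow. The proof shows that the dual of the search for a cheapest typing derivation is a search for a worst-case implementation.

**Contributions.**

- We prove soundness for a higher-order language with continuous noise, conditionals and opaque mechanisms. The conclusion bounds the whole privacy curve, for simultaneous changes of all inputs (Theorem 1).
- For branch-free Gaussian programs over real vectors, we prove that a nontrivial guarantee is derivable exactly when it follows from the declared sensitivities (Theorem 2). The best guarantee is given by a convex program over the unfolded computation (Proposition 3).
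- On the same class, we prove exactness for pure privacy under Laplace noise, and optimality within a factor 4 in Rényi divergence under mixed noise (Theorem 4).
- We compute the optimal cost of noisy value iteration. It is smaller than Duet's by an unbounded factor (Section 5).

## 2 Preliminaries

### 2.1 Background: Differential Privacy

Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(W)\le e^\epsilon Q(W)+\delta$ and $Q(W)\le e^\epsilon P(W)+\delta$ for every event $W$. Differential privacy requires this of the outputs on neighboring inputs.

**Trade-off functions.** Following Dong, Roth and Su [13], we describe all pairs $(\epsilon,\delta)$ at once by
$$T(P,Q)(x)=\inf\{1-\mathbb E_Q\phi \;:\; 0\le\phi\le1,\ \mathbb E_P\phi\le x\}.$$
A *cost* is a function $f=T(P,Q)$ that also equals $T(Q,P)$. A pointwise larger $f$ means more privacy. The extremes are $\mathrm{Id}(x)=1-x$ and the zero function. Closeness at $(\epsilon,\delta)$ is equivalent to $T(P,Q)\ge f_{\epsilon,\delta}$, where
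$$f_{\epsilon,\delta}(x)=\max\{0,\ 1-\delta-e^\epsilon x,\ e^{-\epsilon}(1-\delta-x)\}.$$
Costs compose by $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

**Mechanisms.** We write $G_a$ for $T(\xi,\xi+a)$ when $\xi$ is standard normal, and $\mathrm{Lap}_a$ when $\xi$ has density $e^{-|x|}/2$. For $\mu>0$, we have $G_\mu\ge f_{\epsilon,\delta}$ exactly when
$$\delta\ \ge\ \Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2),$$
where $\Phi$ is the normal distribution function [13]. The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$, or $\infty$ if $P\not\ll Q$.

### 2.2 Related Work

**Sensitivity type systems.** Fuzz [2] introduced linear types for pure privacy. The path construction [4], Duet [1] and Jazz [3] extend the approach to approximate privacy. Bunched Fuzz [5] combines distances by $L^p$ norms, and Forte [6] adds mutation. These papers prove soundness. To our knowledge, no such system has been shown to derive every privacy guarantee that its sensitivities imply.

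**Alignments and program logics.** LightDP [7] and the coupling logic of Barthe et al. [8] let a noisy value differ between two runs, at a price determined by a shift. Our noise rule uses this idea. The logic eRHL [9] has completeness theorems for first-order discrete programs. It relies on arbitrary semantic assertions about the code, whereas our derivations use only distances and costs.

**Amplification by iteration.** The closest analytic work concerns the last iterate of a noisy contractive loop. Feldman et al. [10] introduced shifts for this purpose, and Altschuler and Talwar [11] used them to obtain bounds that converge with the number of steps. Bok, Su and Altschuler [12] carried the method over to trade-off functions and proved it exact for full-batch descent on strongly convex losses.

The noise case of our soundness proof is a version of their argument. What we add is a matching lower bound for arbitrary acyclic data flow, arbitrary sensitivities and arbitrary noise scales, together with a type system that attains it.

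### 2.3 Our Approach

| | Higher-order | Noisy values may stay hidden | Exactness theorem |
|---|---|---|---|
| Duet, Jazz | yes | no | none |
| LightDP | no | yes | none |
| Bok et al. | no | yes | strongly convex descent |
| Coda | yes | yes | all Gaussian circuit programs (§3.4) |

Completeness is relative to the declared sensitivities. It does not exploit cancellation inside particular functions, bounded ranges, or the fact that two calls run the same code. For conditionals and opaque mechanisms we prove only soundness. Arithmetic and sampling are exact throughout.

## 3 Coda: A Language with Residual Distances

### 3.1 Design Challenges

**Hidden values.** Duet's rule for sequencing makes the bound variable free to use, so the mechanism that produced it must pay in full. We instead give data a type $B[z]$, meaning that its values in two runs are within distance $z$. A mechanism chooses how much distance to remove. Only the final result must have distance zero.

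**Repeated calls.** The best choice differs between calls to one function. A function type is therefore a *set* of arrows, as in intersection type systems [15]. This also handles scaling and closures over sensitive data.

### 3.2 Coda by Example

Let $x$ have distance 1, and let $p$ and $q$ be 1-sensitive in each argument. Consider
$$u\leftarrow \mathsf{gauss}_{\sigma_1}\,p(x);\ \ \mathsf{gauss}_{\sigma_2}\,q(u,x).$$
Giving $u$ the type $\mathbb R[z]$, with $0\le z\le1$, yields the cost $G_\mu$ with
$$\mu^2=(1-z)^2/\sigma_1^2+(1+z)^2/\sigma_2^2 .$$
Ordinary composition is the choice $z=0$.

If $\sigma_1\le\sigma_2$, the minimum is $4/(\sigma_1^2+\sigma_2^2)$. It is attained by $p(x)=x$ and $q(u,x)=u+x$.

If $\sigma_1>\sigma_2$, the minimum is $1/\sigma_1^2+1/\sigma_2^2$, and $u+x$ does not attain it. The worst case is now $q(u,x)=(\sigma_2/\sigma_1)^2u+x$, which deliberately uses less than its allowed sensitivity. Our completeness proof finds such damping factors in general.

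For a higher-order example, let $\mathit{step}(y,X)$ be $c$-sensitive in $y$ and $s$-sensitive in a table $X$ at distance 1. The closure $\lambda y.\,\mathsf{gauss}_\sigma\,\mathit{step}(y,X)$ has every arrow $\mathbb R[z]\xrightarrow{G_a}\mathbb R[z']$ with $cz+s\le z'+\sigma a$. An iterator that receives this closure may use a different arrow at each step.

### 3.3 Syntax & Typing Rules

**Data.** A *data type* $B$ is a nonempty standard Borel space with a metric $|x-y|\in[0,\infty]$ that is measurable in each argument. Examples are Booleans, Euclidean spaces, and Duet's matrices and tables.

**Symbols.** A *symbol* $p:B_1\times\dots\times B_k\to B$ stands for deterministic code. Its *signature* is a nonempty countable set $S\subseteq[0,\infty)^k$, and we write
$$S(z_1,\dots,z_k)=\sup_{s\in S}\sum_j s_jz_j\qquad(0\cdot\infty=0).$$
A measurable function $g$ *meets* $S$ if
$$|g(\vec x)-g(\vec x')|\le S(|x_1-x_1'|,\dots,|x_k-x_k'|).$$
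A Duet sensitivity context is a one-element signature, except that an entry $\infty$ is encoded by letting that entry range over $\mathbb N$. Maxima and $L^p$ combinations of distances are also signatures.

An *opaque mechanism* $M:B_1\times\dots\times B_k\to B$ has a declared cost $c_M(\vec z)$ for each distance vector $\vec z$. A Markov kernel $K$ meets the declaration if $T(K(\vec x),K(\vec x'))\ge c_M(\vec z)$ whenever $|x_j-x_j'|\le z_j$ for all $j$. A Duet privacy function on data is imported by declaring $f_{\epsilon_j,\delta_j}$ at the $j$th unit vector, $\mathrm{Id}$ at zero, and the zero cost elsewhere.

A *library* $L$ assigns to each symbol or opaque mechanism, and each call number $t\in\mathbb N$, a function or kernel meeting its declaration. The call number acts as a public counter, like the index of a Duet loop. Ordinary code ignores it.

**Terms and types.**
$$
\begin{aligned}
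v&::=x\mid\lambda x.e \qquad\qquad \mathit{op}::=p\mid\mathsf{gauss}_\sigma\,p\mid\mathsf{laplace}_\sigma\,p\\
e&::=\mathsf{return}\ v\mid x\leftarrow e;e\mid v\,v\mid \mathit{op}(\vec v)\mid M(\vec v)\mid\mathsf{if}\ v\ \mathsf{then}\ e\ \mathsf{else}\ e\\
\tau&::=B[z]\mid F\qquad z\in[0,\infty],\quad F\text{ a set of arrows }\tau\xrightarrow{f}\tau'
\end{aligned}
$$
A set $F$ may be empty or infinite, but every type has finite nesting depth. We put $B[z]\le B[z']$ if $z\le z'$, and $F\le F'$ if $F\supseteq F'$.

The operation $\mathsf{gauss}_\sigma\,p$ adds $\mathcal N(0,\sigma^2I)$ to a result in Euclidean $\mathbb R^m$. The operation $\mathsf{laplace}_\sigma\,p$ adds Laplace noise of scale $\sigma$ to a result in $\mathbb R$. In both cases $\sigma>0$, and we set $N(a)=G_a$ and $N(a)=\mathrm{Lap}_a$ respectively. For a plain call $p$, we set $\sigma=0$ and $N(a)=\mathrm{Id}$.

**Rules.** The judgments are $\Gamma\vdash v:\tau$ and $\Gamma\vdash e:\tau\,!\,f$. In Op, $S$ is the signature of the symbol and $a\in[0,\infty)$.

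$$
\frac{\Gamma(x)\le\tau}{\Gamma\vdash x:\tau}\ \text{Var}
\qquad
\frac{\Gamma,x:\tau\vdash e:\tau'\,!\,f\ \text{ for all }(\tau\xrightarrow{f}\tau')\in F}{\Gamma\vdash\lambda x.e:F}\ \text{Lam}
$$
$$
\frac{\Gamma\vdash v:F\quad(\tau\xrightarrow{f}\tau')\in F\quad\Gamma\vdash v':\tau}{\Gamma\vdash v\,v':\tau'\,!\,f}\ \text{App}
\qquad
\frac{\Gamma\vdash v:\tau}{\Gamma\vdash\mathsf{return}\ v:\tau\,!\,\mathrm{Id}}\ \text{Return}
$$
$$
\frac{\Gamma\vdash e_1:\tau_1\,!\,f_1\quad\Gamma,x:\tau_1\vdash e_2:\tau_2\,!\,f_2}{\Gamma\vdash x\leftarrow e_1;e_2:\tau_2\,!\,f_1\otimes f_2}\ \text{Bind}
\qquad
\frac{\Gamma\vdash e:\tau\,!\,f\quad\tau\le\tau'\quad f\ge f'}{\Gamma\vdash e:\tau'\,!\,f'}\ \text{Sub}
$$
$$
\frac{\Gamma\vdash v_j:B_j[z_j]\ \ (\forall j)\quad S(\vec z)\le z'+\sigma a}{\Gamma\vdash\mathit{op}(\vec v):B[z']\,!\,N(a)}\ \text{Op}
\qquad
\frac{\Gamma\vdash v_j:B_j[z_j]\ \ (\forall j)}{\Gamma\vdash M(\vec v):B[0]\,!\,c_M(\vec z)}\ \text{Mech}
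$$
$$
\frac{\Gamma\vdash v:\mathsf{Bool}[0]\quad\Gamma\vdash e_1:\tau\,!\,f\quad\Gamma\vdash e_2:\tau\,!\,f}{\Gamma\vdash\mathsf{if}\ v\ \mathsf{then}\ e_1\ \mathsf{else}\ e_2:\tau\,!\,f}\ \text{If}
$$

**Evaluation.** A state consists of a term, an environment $\gamma$ giving data values to its free variables, and a call counter. Evaluation contexts are $E::=[\,]\mid x\leftarrow E;e$. There are three kinds of step.

- A *pure step* rewrites $E[(\lambda x.e)\,v]$ or $E[x\leftarrow\mathsf{return}\ v;e]$ to $E[e[v/x]]$.
- A conditional on a Boolean variable takes the branch selected by $\gamma$.
- A *call* rewrites $E[\mathit{op}(\vec x)]$ or $E[M(\vec x)]$ to $E[\mathsf{return}\ y]$, provided the arguments have the declared data types. It binds the fresh variable $y$ to the result, including any noise, and increments the counter.

A program with result type $B$ outputs $\gamma(y)$ on reaching $\mathsf{return}\ y$ with $y$ of data type $B$. If this never happens, it outputs $\bot$. We write $[\![e]\!]^L\gamma$ for the output distribution, with the counter starting at zero.

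### 3.4 Metatheory

Let $e$ have data inputs $x_i:B_i$. For a distance vector $d$, put $\Gamma_d=\{x_i:B_i[d_i]\}_i$. Given environments $\gamma_0,\gamma_1$, write $P_b^L=[\![e]\!]^L\gamma_b$.

**Theorem 1 (Soundness).** *If $\Gamma_d\vdash e:B[0]\,!\,f$ and $|\gamma_0(x_i)-\gamma_1(x_i)|\le d_i$ for all $i$, then $T(P_0^L,P_1^L)\ge f$ for every library $L$.*

Pure steps and calls to operations change the term in a way that does not depend on any data. We say that $e$ *unfolds* if such steps alone lead to $\mathsf{return}\ o$, for a variable $o$ of the result type.

A data type $B$ *contains a line* if there are measurable 1-Lipschitz maps $\iota:\mathbb R\to B$ and $\pi:B\to\mathbb R$ with $\pi\circ\iota=\mathrm{id}$. Real vectors and matrices do, and for them we always use the first coordinate.

A **circuit program** is a program that unfolds and whose executed operations all have result types containing a line. Its input types are unrestricted.

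To read a core Duet program in Coda, erase boxes, curry privacy functions, unroll the statically bounded loops, and name intermediate results. Literals and loop indices become inputs at distance zero. Arithmetic operations, or whole sensitivity terms over data variables, become symbols. The result is simply typed and has no conditionals. If its inputs and output are data, it therefore unfolds, by normalization of the simply typed λ-calculus. If its operations return reals, it is a circuit program.

The *nodes* of a circuit program are its inputs and the variables created by its calls. A call node $v$ has a signature $S_v$, a scale $\sigma_v$, a cost family $N_v$, and earlier argument nodes $u(v,1),\dots,u(v,k)$. It is a *draw* if $\sigma_v>0$.

A *shift vector* $a$ assigns a number $a_v\ge0$ to each draw. We read $a_v$ as zero at other calls. The *residual distances* are
$$z_{x_i}=d_i,\qquad z_v=\max\{0,\ S_v(z_{u(v,1)},\dots,z_{u(v,k)})-\sigma_va_v\}.\tag{1}$$
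With $\min\emptyset=\infty$, define
$$A(d)=\{a: z_o=0\},\qquad \mu(d)=\min_{a\in A(d)}\|a\|_2 .$$
Each $z_v$ is a convex function of $a$, so $A(d)$ is convex. Lemma A.4 shows that the minimum is attained when $A(d)$ is nonempty.

**Theorem 2 (Exactness).** *Let $e$ be a circuit program whose draws are all Gaussian. Let $|\gamma_0(x_i)-\gamma_1(x_i)|=d_i<\infty$ for all $i$. For every cost $f\ne0$, the following are equivalent:*

1. *$\Gamma_d\vdash e:B[0]\,!\,f$ is derivable.*
2. *$T(P_0^L,P_1^L)\ge f$ for every library $L$.*
3. *$\mu(d)<\infty$ and $f\le G_{\mu(d)}$.*

*If all signatures are finite sets and $\mu(d)<\infty$, then some library has $T(P_0^L,P_1^L)=G_{\mu(d)}$.*

Taking $d$ to be a unit vector and $f=f_{\epsilon,\delta}$ with $\delta<1$ gives the setting of Duet's theorem, now with an equivalence in place of an implication. On these programs, any guarantee that follows from sensitivities alone is implied by $G_{\mu(d)}$. This includes guarantees obtained through advanced composition, Rényi privacy or concentrated privacy.

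## 4 Inference and Other Noise

**Proposition 3 (Inference).** *Suppose each signature of a Gaussian circuit program is a maximum of finitely many Duet contexts with rational or infinite entries. Suppose also that $d$ and all $\sigma_v^2$ are rational. Then $\mu(d)^2$ can be computed exactly in time polynomial in the bit size of the unfolded circuit.*

The unfolded circuit can be much larger than the source program.

**Theorem 4 (Laplace and mixed noise).** *Let $e$ be a circuit program, and let $|\gamma_0(x_i)-\gamma_1(x_i)|=d_i<\infty$ for all $i$.*

*(a) Suppose all draws are Laplace. Then $\Gamma_d\vdash e:B[0]\,!\,f_{\epsilon,0}$ is derivable if and only if $P_0^L,P_1^L$ are $(\epsilon,0)$-close for every $L$. Both hold exactly when $\epsilon\ge\min_{a\in A(d)}\|a\|_1$.*

*(b) Allow both kinds of draw, and fix $\alpha>1$. Put $r_v(a)=\alpha a^2/2$ at Gaussian draws and $r_v(a)=\min\{a,\alpha a^2/2\}$ at Laplace draws. Let $U_\alpha=\min_{a\in A(d)}\sum_vr_v(a_v)$. Then*
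$$U_\alpha/4\ \le\ \sup_L D_\alpha(P_1^L\|P_0^L)\ \le\ U_\alpha .$$
*When $U_\alpha$ is finite, the upper bound follows from a typing derivation.*

## 5 Case Study: Noisy Value Iteration

Consider $n$ states, public initial values, and a table $X$ at distance 1. In each of $k$ sweeps, every state receives the new value
$$\mathsf{gauss}_\sigma\ \mathit{backup}(X,y_1,\dots,y_n),$$
where the $y_j$ come from the previous sweep. The signature of $\mathit{backup}$ is $s\,z_X+c\max_jz_j$, with $0<c\le1$. The program returns $r$ of the final values, where $1\le r\le n$, through a tupling symbol of signature $\sum_jz_j$. We claim that
$$\mu=\frac{m}{\sigma\sqrt V},\qquad m=s\sum_{j=0}^{k-1}c^j,\qquad V=\frac1r+\frac1n\sum_{j=1}^{k-1}c^{2j}.$$

**Upper bound.** At every node of sweep $t<k$, set $\sigma a_v=\rho_t=mc^{k-t}/(Vn)$. At the returned nodes, set $\sigma a_v=\rho_k=m/(Vr)$. All other shifts are zero. Then $\|a\|_2^2=m^2/(\sigma^2V)$.

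Without the maximum in (1), the residual after sweep $t$ would be $\zeta_t$, where
$$c^{k-t}\zeta_t=\sum_{i\le t}c^{k-i}(s-\rho_i).$$
The full sum, for $t=k$, is zero. Since $\rho_i$ is nondecreasing, the terms change sign at most once, from positive to negative. So every $\zeta_t$ is nonnegative, the maximum has no effect, and $a\in A(d)$.

**Lower bound.** Implement $\mathit{backup}$ as $s\min\{1,|X-\gamma_0(X)|\}+\frac cn\sum_jy_j$. The average of the returned values is Gaussian with variance $\sigma^2V$, and its mean differs by $m$ between the runs. Theorem 2 gives the claim.

For $n=r=1$ and $c<1$, this is the formula of Bok et al. [12]. For any $c<1$, it is at most $s\sqrt r/(\sigma(1-c))$, whatever $n$ and $k$ are.

In contrast, an analysis that remains valid when every draw is published, as Duet's and Jazz's do, cannot go below $s\sqrt{nk}/\sigma$. To see this, delete the average from the implementation above. The draws become $nk$ independent Gaussians, each shifted by $s$.

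## 6 Conclusion

For Gaussian circuit programs, the privacy that follows from sensitivities is described exactly by one rule for noise, combined with intersection types for functions. Whether a comparable characterization exists for conditionals, subsampling or bounded intermediate types is left open.

## A Theorems & Lemmas

**Theorem A.1 (Known facts; [13] for 1–5 and [14] for 6).**

1. Costs are continuous and at most $\mathrm{Id}$. The operation $\otimes$ on costs is well defined, associative, commutative and monotone, with unit $\mathrm{Id}$.
2. Applying the same kernel to $P$ and $Q$ cannot decrease $T(P,Q)$.
3. If $T(P,Q)\ge f$, and kernels $K_0,K_1$ satisfy $T(K_0(w),K_1(w))\ge g$ for all $w$, then $T(PK_0,QK_1)\ge f\otimes g$.
4. $G_a$ and $\mathrm{Lap}_a$ are nonincreasing in $a\ge0$. Two Gaussians with covariance $\sigma^2I$ and means at distance $\sigma a$ have trade-off function $G_a$. Moreover, $\bigotimes_vG_{a_v}=G_{\|a\|_2}$ and $\bigotimes_v\mathrm{Lap}_{a_v}\ge f_{\|a\|_1,0}$.
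5. If $T(P,Q)\ge T(P',Q')$, then $D_\alpha(P\|Q)\le D_\alpha(P'\|Q')$.
6. $D_\alpha$ is additive on products. It equals $\alpha a^2/2$ for a shift of a standard normal by $a$. It is at most $\min\{a,\alpha a^2/2\}$ for $(a,0)$-close distributions.

All terms below have their free variables in the context. Unused variables can be added to or removed from contexts. Consecutive uses of Sub can be merged, so we may invert a judgment through one Sub and one syntax-directed rule. The next lemma is the usual invariance property of intersection types [15].

**Lemma A.2 (Invariance).** *Let $e\to e'$ be a pure step. If $\Gamma\vdash e:\tau\,!\,f$, then $\Gamma\vdash e':\tau\,!\,f$. Conversely, if the second judgment has a finite derivation, so does the first.*

*Proof.* Subderivations can be replaced inside $E$, so it suffices to treat a redex, $(\lambda x.e_1)\,v$ or $x\leftarrow\mathsf{return}\ v;e_1$, and its reduct $e_1[v/x]$.

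The types of a value are upward closed under $\le$, by inspection of Var and Lam. Hence, if $\Gamma\vdash v:\rho$, substituting $v$ for $x$ turns a derivation under $\Gamma,x:\rho$ into one under $\Gamma$: replace each use of Var on $x$ by a derivation for $v$. Inverting the typing of either redex supplies such a pair of derivations. For the second redex we also use $f_1\otimes f_2\le f_2$. This proves the first claim.

A finite derivation of $\Gamma\vdash e_1[v/x]:\tau\,!\,f$ assigns finitely many types $\rho_1,\dots,\rho_l$ to the substituted copies of $v$. Each is derivable under $\Gamma$, since the variables bound in $e_1$ are not free in $v$. If $v$ is a variable, let $\rho=\Gamma(v)$. If it is an abstraction, let $\rho=\bigcup_j\rho_j$, which is empty when $l=0$.

In both cases $\Gamma\vdash v:\rho$ has a finite derivation, and $\rho\le\rho_j$ for all $j$. Replacing the derivations for the copies by Var gives $\Gamma,x:\rho\vdash e_1:\tau\,!\,f$. Now apply Lam and App, or Return and Bind. ∎

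**Lemma A.3 (Splitting).** *Let $y$ be fresh. Then $\Gamma\vdash E[e]:\tau\,!\,f$ if and only if there are $\tau_1,f_1,f_2$ with*
$$\Gamma\vdash e:\tau_1\,!\,f_1,\qquad\Gamma,y:\tau_1\vdash E[\mathsf{return}\ y]:\tau\,!\,f_2,\qquad f_1\otimes f_2\ge f .$$
*The "if" direction preserves finiteness of derivations.*

*Proof.* We use induction on $E$.

- *Case $E=[\,]$.* For "only if", take $(\tau_1,f_1,f_2)=(\tau,f,\mathrm{Id})$. For "if", inversion gives $\tau_1\le\tau$, and $f_1\ge f_1\otimes f_2\ge f$. So Sub applies.

- *Case $E=(x\leftarrow E';e')$.* For "only if", inversion gives $\Gamma\vdash E'[e]:\rho\,!\,g_1$ and $\Gamma,x:\rho\vdash e':\tau\,!\,g_2$, with $g_1\otimes g_2\ge f$. Split the first judgment into $\tau_1,f_1,f_2'$ by induction. Bind then gives $f_2=f_2'\otimes g_2$.

  For "if", inversion gives $\Gamma,y:\tau_1\vdash E'[\mathsf{return}\ y]:\rho\,!\,g_1$ and $\Gamma,x:\rho\vdash e':\tau\,!\,g_2$, with $g_1\otimes g_2\ge f_2$. By induction, $\Gamma\vdash E'[e]:\rho\,!\,f_1\otimes g_1$. Apply Bind and Sub. ∎

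For the next two lemmas, fix a circuit program and environments at finite distances exactly $d$. Enumerate each signature and keep only its first $n$ vectors. Let $A_n$ be the set $A(d)$ for these truncated signatures. A library for the truncated signatures is also a library for the original ones.

**Lemma A.4 (Truncation).** *Let $H\ge0$ be a continuous function of the shift vector with bounded sublevel sets. Then $\min_{A_n}H$ increases to $\min_{A(d)}H$, and each minimum over a nonempty set is attained.*

*Proof.* Fix $a$. By induction along (1), the truncated residuals are finite and increase to the original ones. The inductive step exchanges the supremum over $n$ with the supremum over $s\in S_v$.

The truncated residuals are continuous in $a$. Hence the sets $A_n$ are closed and decrease to $A(d)$, which gives attainment. If $\min_{A_n}H\le h$ for every $n$, then the nonempty compact sets $A_n\cap\{H\le h\}$ are nested, so they have a common point. ∎

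The following lemma is the core of completeness. It turns a linear inequality that holds on $A_n$ into an attack.

**Lemma A.5 (Realization).** *Suppose $w\ge0$ and $\langle w,a\rangle\ge m$ for all $a\in A_n$. Then there are a library, a measurable real function $Y$ of the output, a number $m'\ge m$ and a vector $0\le w'\le w$ such that, on input $\gamma_b$,*
$$Y=b\,m'+\sum_{\text{draws }v}w'_v\,\xi_v\qquad(b=0,1).$$
*Here the $\xi_v$ are independent standard normal or Laplace variables, according to the kind of draw.*

*Proof.* Let $S_v$ denote the truncated signatures. Since (1) is monotone, $a\in A_n$ if and only if some $z\ge0$ satisfies
$$z_{x_i}\ge d_i,\qquad z_v+\sigma_va_v\ge\sum_js_jz_{u(v,j)}\ \ (s\in S_v),\qquad z_o\le0.\tag{2}$$

*The dual program.* Minimize $\langle w,a\rangle$ over $a,z\ge0$ subject to (2). Give the three kinds of constraint nonnegative multipliers $\lambda_{x_i}$, $\lambda_{v,s}$ and $\kappa$. For a call $v$, put
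$$\lambda_v=\sum_{s\in S_v}\lambda_{v,s},\qquad \bar s_v=\frac1{\lambda_v}\sum_{s\in S_v}\lambda_{v,s}\,s .$$
If $\lambda_v=0$, let $\bar s_v$ be any element of $S_v$. For every node $u$, put
$$\Lambda_u=\kappa\,\mathbf 1[u=o]+\sum_{(v,j):\,u(v,j)=u}\lambda_v\bar s_{v,j}.$$
The dual maximizes $m'=\sum_i\lambda_{x_i}d_i$ subject to
$$\lambda_u\le\Lambda_u\ \text{ for all nodes }u,\qquad\sigma_v\lambda_v\le w_v\ \text{ for all draws }v .$$
Zero is dual feasible. The primal is either infeasible or has value at least $m$. In both cases, linear programming duality gives a dual feasible point with $m'\ge m$.

*The library.* Let $\theta_u=\lambda_u/\Lambda_u$, or $\theta_u=0$ if $\Lambda_u=0$. Then $\theta_u\in[0,1]$ and $\theta_u\Lambda_u=\lambda_u$.

For a call $v$, let $\iota_v,\pi_v$ be the maps of the line in its result type. For an input, let $\pi_{x_i}(y)=\min\{d_i,|y-\gamma_0(x_i)|\}$. All these maps are measurable and 1-Lipschitz. Answer the call $v$ with
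$$g_v(y_1,\dots,y_k)=\iota_v\Big(\sum_j\bar s_{v,j}\,\theta_{u(v,j)}\,\pi_{u(v,j)}(y_j)\Big).$$
This function meets $S_v$, because each $\theta_u\le1$ and $\bar s_v$ is a convex combination of elements of $S_v$. Distinct calls have distinct call numbers, so these choices are consistent. Fill the rest of the library with constants.

*The output.* Let $X_u$ be $\pi_u$ applied to the value of node $u$. Let $\xi_v$ be the first coordinate of the standardized noise at a draw, and zero at a plain call. On input $\gamma_b$,
$$X_{x_i}=b\,d_i,\qquad X_v=\sum_j\bar s_{v,j}\theta_{u(v,j)}X_{u(v,j)}+\sigma_v\xi_v .$$
Multiply the equation of each node $u$ by $\lambda_u$ and add:
$$\sum_u\lambda_uX_u=b\,m'+\sum_v\sigma_v\lambda_v\xi_v+\sum_u\big(\Lambda_u-\kappa\,\mathbf 1[u=o]\big)\theta_uX_u .$$
Since $\Lambda_u\theta_u=\lambda_u$, this reduces to
$$\kappa\theta_oX_o=b\,m'+\sum_v\sigma_v\lambda_v\xi_v .$$
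Take $Y=\kappa\theta_o\pi_o$ and $w'_v=\sigma_v\lambda_v$. ∎

If $A_n$ is empty, the lemma applies with $w=0$ and $m=1$. It then gives a library whose two output distributions are mutually singular.

## B Proofs

**Proof of Theorem 1.** First cut evaluation off after $n$ steps, with output $\bot$ if it has not finished. By induction on $n$, the resulting distribution is a kernel in the environment.

We prove the bound for this semantics by induction on $n$. The induction covers all contexts of data types, all terms and costs, all common counter values, and all pairs of environments within the context's distances.

- *Case: the term is $\mathsf{return}\ y$.* Inversion gives $\Gamma(y)=B[0]$. The outputs are equal, so $T=\mathrm{Id}\ge f$.

- *Case: the term is otherwise stuck, or $n=0$.* Both outputs are $\bot$, since being stuck depends only on the term and the data types.

- *Case: a pure step.* Apply Lemma A.2 and the induction hypothesis.

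- *Case: a conditional.* The guard has distance zero, so both runs take the same branch. Replace the subderivation for the conditional by the one for that branch, and apply the induction hypothesis.

The remaining cases are calls in a context $E$. Lemma A.3 gives a type $B'[z']$ and a cost $f_1$ for the call, and a judgment
$$\Gamma,y:B'[z']\vdash E[\mathsf{return}\ y]:B[0]\,!\,f_2,\qquad f_1\otimes f_2\ge f .$$
Let $K_b(w)$ be the output distribution of the remaining $n-1$ steps of run $b$ when $y=w$. By the induction hypothesis,
$$T(K_0(w),K_1(w'))\ge f_2\quad\text{whenever }|w-w'|\le z'.\tag{3}$$

- *Case: a plain call.* By inversion and the signature, the two results are within $z'$. So (3) gives $T\ge f_2\ge f$.

- *Case: an opaque mechanism.* The two result distributions have trade-off function at least $f_1$. Apply Theorem A.1(3), using (3) with $w=w'$.

- *Case: a draw.* Let $m_0,m_1$ be the results before noise. Inversion gives an $a$ with $N(a)\ge f_1$ and $\|m_1-m_0\|\le z'+\sigma a$. Choose $h$ on the segment from $0$ to $m_1-m_0$ such that $\|h\|\le z'$ and $\|m_1-h-m_0\|\le\sigma a$.

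  Put $W_0=m_0+\sigma\xi$ and $W_1=m_1-h+\sigma\xi$, where $\xi$ is the standardized noise. Then $T(W_0,W_1)\ge N(a)\ge f_1$. Run 0 continues as $K_0(W_0)$, and run 1 continues as $K_1(W_1+h)$. By (3), the kernels $w\mapsto K_0(w)$ and $w\mapsto K_1(w+h)$ satisfy the hypothesis of Theorem A.1(3) with $g=f_2$. Hence $T\ge f_1\otimes f_2\ge f$.

As $n$ grows, the restrictions of the output distributions to $B$ increase. So the distributions $P_{b,n}$ converge in total variation to $P_b^L$. For every test $\phi$ we have $1-\mathbb E_{P_{1,n}}\phi\ge f(\mathbb E_{P_{0,n}}\phi)$. This inequality passes to the limit because $f$ is continuous. ∎

**Lemma B.1 (From shifts to derivations).** *For a circuit program and any $a\in A(d)$, there is a finite derivation of $\Gamma_d\vdash e:B[0]\,!\,\bigotimes_vN_v(a_v)$.*

*Proof.* Let $e=e_0\to\dots\to e_l=\mathsf{return}\ o$ be the unfolding. Let $\Gamma^j$ give each node that exists after $j$ steps its data type, at the distance $z_v$ from (1). Since $z_o=0$, we have $\Gamma^l\vdash e_l:B[0]\,!\,\mathrm{Id}$.

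Now work backwards. A pure step preserves the judgment, by Lemma A.2. At the call that creates $v$, equation (1) gives the premise $S_v(\vec z)\le z_v+\sigma_va_v$ of Op. Lemma A.3 then types the preceding term, with the cost multiplied by $N_v(a_v)$. ∎

**Proof of Theorem 2.**

(1)⇒(2) is Theorem 1.

(3)⇒(1) follows from Lemma B.1 at a minimizer of $\|a\|_2$, together with Theorem A.1(4) and Sub.

For (2)⇒(3), fix $n$. If $A_n$ were empty, some library would have $T=0$, contradicting $f\ne0$. So let $a^*$ be the point of least norm in the closed convex set $A_n$, and put $\mu_n=\|a^*\|_2$. We claim that some library has $T(P_0^L,P_1^L)\le G_{\mu_n}$.

This is trivial if $\mu_n=0$. Otherwise, optimality of $a^*$ gives $\langle a^*,a\rangle\ge\mu_n^2$ on $A_n$. Apply Lemma A.5 with $w=a^*$ and $m=\mu_n^2$. The statistic $Y$ has law $\mathcal N(bm',\|w'\|_2^2)$, with $m'\ge\mu_n^2$ and $\|w'\|_2\le\mu_n$. Its two laws therefore have trade-off function at most $G_{\mu_n}$. Theorem A.1(2) gives the claim.

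Thus $f\le G_{\mu_n}$ for all $n$, and $\mu_n\uparrow\mu(d)$ by Lemma A.4. If $\mu(d)=\infty$, then $f$ vanishes on $(0,1]$. By continuity it vanishes everywhere, which is excluded. So $\mu(d)<\infty$, and taking the limit gives $f\le G_{\mu(d)}$.

Finally, suppose the signatures are finite and $\mu(d)<\infty$. Then $A_n=A(d)$ for large $n$. The library from the claim has $T\le G_{\mu(d)}$, and (3)⇒(2) gives the reverse inequality. ∎

**Proof of Proposition 3.** Delete every node from which $o$ cannot be reached along arguments that have a nonzero coefficient in some context. Such nodes do not affect $z_o$.

If $z_o=0$, every remaining residual is finite, because an infinite one would propagate to $o$. An infinite coefficient on an argument $u$ of a remaining call therefore forces $z_u=0$. Impose that equation and drop the corresponding term.

With the variables $\rho_v=\sigma_va_v$, the system (2) now has rational coefficients. The objective $\sum_v\rho_v^2/\sigma_v^2$ is a rational convex quadratic. Such programs can be tested for feasibility and solved exactly in polynomial time [16]. ∎

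## C Pure and Rényi Differential Privacy

**Proof of Theorem 4.** The upper bounds, and derivability, follow from Lemma B.1, Theorem 1 and Theorem A.1(4)–(6).

By Lemma A.4, it suffices to prove the lower bounds with $A_n$ in place of $A(d)$. If $A_n$ is empty, some library has singular outputs, and there is nothing more to prove. So assume it is nonempty. Write $\mathbb E_b$ for expectation on input $\gamma_b$.

*(a)* Apply Lemma A.5 with $w=(1,\dots,1)$ and $m=\min_{A_n}\|a\|_1$. For $0<t<1$, the expectation $\mathbb E_0e^{tY}$ is finite, since every $tw'_v<1$. Also $\mathbb E_1e^{tY}=e^{tm'}\,\mathbb E_0e^{tY}$. If the outputs are $(\epsilon,0)$-close, then $\mathbb E_1e^{tY}\le e^\epsilon\,\mathbb E_0e^{tY}$, so $\epsilon\ge tm$. Let $t\to1$.

*(b)* Put $\beta=1-1/\alpha$. Hölder's inequality gives
$$\mathbb E_Pe^{\beta Y}\le\big(\mathbb E_Q(dP/dQ)^\alpha\big)^{1/\alpha}\big(\mathbb E_Qe^Y\big)^\beta .$$
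Hence, whenever $\mathbb E_Qe^Y$ is finite,
$$D_\alpha(P\|Q)\ \ge\ \beta^{-1}\log\mathbb E_Pe^{\beta Y}-\log\mathbb E_Qe^Y .$$
For a statistic from Lemma A.5, this reads
$$D_\alpha(P_1^L\|P_0^L)\ge m'-\sum_v\psi_v(w'_v),\qquad\psi_v(w)=\log\mathbb Ee^{w\xi_v}-\beta^{-1}\log\mathbb Ee^{\beta w\xi_v}.\tag{4}$$

At a Gaussian draw, $\psi_v(w)=w^2/(2\alpha)$. Call this $q_v(w)$, and put $I_v=[0,\infty)$.

At a Laplace draw, $\log\mathbb Ee^{w\xi}=-\log(1-w^2)$. Put $I_v=[0,\frac12]$. Using $1-\beta^{2j-1}\le(2j-1)/\alpha$, we get for $w\in I_v$
$$\psi_v(w)=\sum_{j\ge1}\frac{w^{2j}}j\big(1-\beta^{2j-1}\big)\le\frac{w^2}\alpha\Big(1+\frac{2w^2}{1-w^2}\Big)\le\frac{2w^2}\alpha=:q_v(w).$$

Define $h_v(a)=\max_{w\in I_v}(wa-q_v(w))$ for $a\ge0$. This function is convex and differentiable, and the maximum is attained at $w=h_v'(a)$. At a Gaussian draw, $h_v=r_v$. At a Laplace draw,
$$h_v(a)=\begin{cases}\alpha a^2/8&\text{if }\alpha a\le2,\\ a/2-1/(2\alpha)\ \ge\ a/4&\text{if }\alpha a\ge2.\end{cases}$$
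So $h_v\ge r_v/4$ at every draw.

Let $a^*$ minimize $\sum_vh_v(a_v)$ over $A_n$, and put $w_v=h_v'(a_v^*)\in I_v$. First-order optimality gives $\langle w,a\rangle\ge m:=\langle w,a^*\rangle$ on $A_n$. Apply Lemma A.5 and then (4). Since $q_v$ is increasing and $w'\le w$,
$$D_\alpha(P_1^L\|P_0^L)\ \ge\ \langle w,a^*\rangle-\sum_vq_v(w_v)\ =\ \sum_vh_v(a_v^*)\ \ge\ \tfrac14\min_{a\in A_n}\sum_vr_v(a_v).$$
This is the required lower bound. ∎
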